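# Optimal Repairs in DatalogMTL over Dense Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Inconsistent DatalogMTL data can be repaired by cutting pieces out of the time intervals of facts, but maximal repairs of this kind may fail to exist. In this paper, we study repairs of near-minimum cost over the rational timeline. A repair pays for each piece it removes and for the duration it removes within a given window. The resulting semantics are defined for every consistent program and every dataset.

Our main result is a rounding theorem that holds with unrestricted recursion and punctual ranges. It implies that, in data complexity, the optimal cost is computable in polynomial space and consistent query answering is PSpace-complete, like classical reasoning. Both tasks take polynomial time for propositional programs without punctual ranges, a class in which consistent query answering over subset repairs is coNP-complete. For bounded datasets, we also classify the intersection and brave semantics. Finally, deciding whether consistency can be restored by deleting finitely many intervals of total length *less than* $k$ is in PSpace, whereas for total length *at most* $k$ it is undecidable.

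## 1 Introduction

DatalogMTL [Brandt et al., 2018] adds the operators of metric temporal logic to Datalog and evaluates rules over facts stamped with time intervals. Over its standard timeline, the rationals, consistency and query entailment are PSpace-complete in data complexity [Wałęga et al., 2019].

Temporal data often contradict the rules. For this situation, Bienvenu et al. [2025] introduced three kinds of maximal consistent subsets of the data: $s$-repairs delete whole facts, $i$-repairs shorten intervals, and $p$-repairs delete arbitrary timepoints. The first kind always exists and supports query answering in PSpace, but may discard a year-long fact because of one faulty second. The other two retain more information, but they need not exist, and then the associated semantics are undefined. The algorithms of Bienvenu et al. for these two kinds are confined to bounded datasets over the integers, and they leave quantitative notions of repair for future work. This raises a basic question: *is there a repair semantics over dense time that can keep parts of facts, is always defined, and is no harder than classical reasoning?*

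Minimizing the size or weight of what is deleted is well understood for atemporal data [Lopatenko and Bertossi, 2007; Bienvenu et al., 2014; 2024]. Repairs and optimal modifications have also been studied for discrete sequences of datasets [Bourgaux et al., 2019; Tahrat et al., 2021; Fernandez-Gil et al., 2023]. Dense time adds a new obstacle. A repair can cut one time unit into arbitrarily many pieces, and a recursive program can use the cuts as the tape of a Turing machine. Optimization methods for priced timed automata [Bouyer et al., 2008] do not apply directly either. A single rule can forbid two events at distance exactly one, a property that no timed automaton recognizes [Alur and Dill, 1994].

In this paper, we answer the question positively. Section 3 defines costs for all three kinds of deletion. It gives brave, consistent query answering (CQA), and intersection semantics that do not require the optimal cost to be attained. Section 4 proves that every repair can be rounded to a grid determined by the input, at an arbitrarily small extra cost. Section 5 derives the following data complexity results.

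- For arbitrary programs and datasets, the optimal cost is computable in polynomial space and CQA is PSpace-complete. The optimal long-run average cost of locally finite repairs is also computable in polynomial space.
- For propositional programs without punctual ranges, all three tasks take polynomial time. CQA over $s$-repairs is coNP-complete for these programs, so the tractability result of Bienvenu et al. for the integers does not carry over to dense time unless P = NP.
- For bounded datasets, the intersection semantics is PSpace-complete. So is the brave semantics, unless facts may be split. With splitting, it is ExpSpace-complete if every cut is charged and undecidable if cuts may be free.

Our rounding rule is that of digitization [Henzinger et al., 1992], and approaching an optimum near grid points is the idea behind the corner-point abstraction [Bouyer et al., 2008]. The new step is that rounding, followed by a small further deletion, preserves consistency for every DatalogMTL program. The algorithms then build on the window automata of Wałęga et al. [2019]. Complete proofs appear in the appendix.

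## 2 Preliminaries: DatalogMTL

**Intervals.** The timeline is $\mathbb Q$ throughout. Intervals have endpoints in $\mathbb Q\cup\{-\infty,\infty\}$, and $|\iota|$ is the length of $\iota$. A *range* is a non-empty interval with non-negative endpoints. It is *punctual* if it is a singleton.

**Syntax.** Literals are given by
$$A::=P(\vec\tau)\mid\top\mid\boxplus_\varrho A\mid\boxminus_\varrho A\mid\Diamond^+_\varrho A\mid\Diamond^-_\varrho A\mid A\,\mathcal U_\varrho\,A\mid A\,\mathcal S_\varrho\,A,$$
where $P(\vec\tau)$ is an atom and $\varrho$ is a range. An omitted range is $(0,\infty)$. A *program* $\Pi$ is a finite set of rules $B\leftarrow A_1\wedge\dots\wedge A_k$. The head $B$ is $\bot$ or a literal whose only temporal operators are boxes. Head variables must occur in the body outside left operands of $\mathcal U$ and $\mathcal S$.

A *fact* $f=\alpha_f@\iota_f$ consists of a ground atom and a non-empty interval, and a *dataset* $\mathcal D$ is a finite set of facts. A set of facts is in *normal form* if no two of its facts have the same atom and intervals whose union is an interval. It is *locally finite* if each bounded interval meets only finitely many of its facts.

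**Fragments.** A program is *propositional* if all its predicates are nullary, and *non-punctual* if it has no punctual range. A dataset is *bounded* if all its intervals are.

**Semantics.** An interpretation $\mathfrak M$ says which ground atoms are true at each timepoint. The literal $\boxplus_\varrho A$ is true at $t$ if $A$ is true throughout $t+\varrho$, and $\Diamond^+_\varrho A$ if $A$ is true somewhere in $t+\varrho$. The literal $A\,\mathcal U_\varrho\,A'$ is true at $t$ if $A'$ is true at some $t'\in t+\varrho$ and $A$ is true throughout $(t,t')$. The past operators are their mirror images. A model of a program satisfies every ground instance of every rule at every timepoint, and a model of $\alpha@\iota$ makes $\alpha$ true throughout $\iota$.

A set of facts $\mathcal B$ is *$\Pi$-consistent* if it has a common model with $\Pi$. It then has a least such model, and it suffices to ground $\Pi$ over a non-empty set containing the constants of $\Pi$ and $\mathcal B$. A *query* is a fact $q=Q(\vec a)@\iota$. We say that $\mathcal B$ *entails* $q$ if every model of $\mathcal B$ and $\Pi$ satisfies $q$.

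We assume that programs have a model and that datasets are in normal form. After rescaling time, all finite endpoints of ranges are integers. An *automorphism* is an increasing bijection $\pi$ of $\mathbb Q$ with $\pi(t+1)=\pi(t)+1$. The differences $t'-t$ and $\pi(t')-\pi(t)$ compare in the same way with every integer, so automorphisms preserve the truth of literals.

**Repairs.** We recall the comparisons of Bienvenu et al. [2025]. We write $\mathcal B\sqsubseteq^p\mathcal D$ if every atom that $\mathcal B$ asserts at a timepoint is also asserted there by $\mathcal D$. We write $\mathcal B\sqsubseteq^i\mathcal D$ if, in addition, each fact of $\mathcal D$ contains at most one fact of $\mathcal B$. Finally, $\mathcal B\sqsubseteq^s\mathcal D$ means $\mathcal B\subseteq\mathcal D$. Consistency is preserved downwards and entailment upwards along $\sqsubseteq^p$. An *$s$-repair* is an inclusion-maximal $\Pi$-consistent subset of $\mathcal D$, and $i$- and $p$-repairs are defined analogously. Below, $x$ ranges over $\{s,i,p\}$.

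## 3 Costs of Repairs on Time Intervals

We begin with an example in which even bounded data has no maximal repair of the desired kind.

**Example 1.** A pump cannot run for eight hours without interruption, yet its log reports sixteen:
$$\Pi=\{\bot\leftarrow\boxplus_{(0,8)}\mathsf{Run}\},\qquad \mathcal D=\{\mathsf{Run}@(0,16)\}.$$
The only $s$-repair is empty. There is no $i$-repair, because a subinterval is consistent exactly when its length is below $8$. A simple explanation of the log is one short unrecorded stop around time $8$.

**Definition 1 (Weights, holes).** A *weighted dataset* is a dataset $\mathcal D$ together with a bounded interval $W$, the *window*, and two non-negative rationals for each fact $f$: a *rate* $w_f$ and a *penalty* $c_f$. Given a locally finite $\mathcal B\sqsubseteq^p\mathcal D$, the *holes* of $f$ in $\mathcal B$ are the maximal non-empty subintervals of $\iota_f$ on which $\mathcal B$ nowhere asserts $\alpha_f$.

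**Definition 2 (Candidates, cost).** An *$x$-candidate* is a finite $\Pi$-consistent $\mathcal R\sqsubseteq^x\mathcal D$ in normal form. Its cost is
$$\mathrm{cost}(\mathcal R)=\sum_{f\in\mathcal D}\ \sum_{H\text{ hole of }f}\big(c_f+w_f\,|H\cap W|\big).$$
The infimum of these costs is $\mathrm{opt}_x$. An $x$-candidate is *$\varepsilon$-optimal* if its cost is less than $\mathrm{opt}_x+\varepsilon$.

The window keeps costs finite when facts are unbounded. For bounded data it can simply cover all facts. Unit rates with zero penalties then measure the total deleted time. Zero rates with unit penalties give the optimal cost of cardinality-based repairs. Positive penalties discourage fragmentation, and without them a $p$-candidate can drop any single timepoint for free.

The infimum need not be attained. We therefore quantify over all sufficiently good candidates, as Lewis [1973] does for counterfactuals without closest worlds.

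**Definition 3.** A query $q$ is entailed under

- *optimal $x$-brave semantics* if, for every $\varepsilon>0$, some $\varepsilon$-optimal $x$-candidate entails $q$;
- *optimal $x$-CQA semantics* if, for some $\varepsilon>0$, every $\varepsilon$-optimal $x$-candidate entails $q$;
- *optimal $x$-intersection semantics* if, for some $\varepsilon>0$, the set $\mathcal I_\varepsilon$ entails $q$, where $\mathcal I_\varepsilon$ consists of the facts $\alpha@\{t\}$ asserted by all $\varepsilon$-optimal $x$-candidates.

**Proposition 1.** *There is an $\varepsilon$-optimal $x$-candidate for every $\varepsilon>0$. Intersection entailment implies CQA entailment, which implies brave entailment. If $\mathcal D$ is $\Pi$-consistent and all penalties are positive, all three coincide with classical entailment.*

**Example 2.** In Example 1, take rate $1$, penalty $1$, and $W=[0,16]$. Every candidate has a hole. If there is only one, it meets both $(0,8)$ and $(8,16)$, so it has positive length. Deleting $[8-\delta,8+\delta]$ suffices for every $\delta>0$. Hence $\mathrm{opt}_p=1$, and this value is not attained. The optimal $p$-CQA semantics entails $\mathsf{Run}@\{t\}$ exactly for $t\in(0,16)\setminus\{8\}$.

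## 4 Properties of the Framework

### 4.1 Stretching Models

We first show that a model can be cut open at irrational positions and padded there with new time.

A *collapse* is a non-decreasing map $h:\mathbb Q\to\mathbb R$ with $h(t+1)=h(t)+1$ such that every rational has exactly one preimage and the preimage of every irrational is open in $\mathbb Q$. Given $\mathfrak M$, we say that a literal is true at an irrational $y$ if it is true at all rationals in some neighbourhood of $y$. Let $\mathfrak M^h$ make an atom true at $t$ iff it is true at $h(t)$ in $\mathfrak M$.

**Lemma 1.** *If $\mathfrak M$ is a model of $\Pi$ and $h$ is a collapse, then $\mathfrak M^h$ is a model of $\Pi$.*

### 4.2 Rounding Candidates

A *grid* is a set $G=\{\dots<g_{-1}<g_0<g_1<\dots\}$ of rationals with $G+1=G$ that has finitely many points in $[0,1)$ and contains $0$ and all finite endpoints of $\mathcal D$ and $W$. Its *gaps* are the intervals $(g_j,g_{j+1})$. A *$G$-automorphism* is an automorphism that fixes every grid point. A rational $\delta>0$ is *small* if every gap is longer than $2\delta$.

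**Definition 4 (Patterns).** A *pattern* $K$ assigns to each fact $f$ a subset $K_f$ of the closure of $\iota_f$ that is a union of grid points and closures of gaps. The maximal intervals in $K_f$ are its *components*. For small $\delta$, the set $\mathcal R(K,\delta)$ is the normal form of what remains after deleting from each $f$ the points at distance at most $\delta$ from $K_f$. We call $K$ an *$x$-pattern* if $\mathcal R(K,\delta)$ is $\Pi$-consistent and $\mathcal R(K,\delta)\sqsubseteq^x\mathcal D$.

The choice of $\delta$ is immaterial, since piecewise linear $G$-automorphisms map the sets $\mathcal R(K,\delta)$ to one another. The holes of $f$ in $\mathcal R(K,\delta)$ correspond bijectively to the components of $K_f$. If there are finitely many components in total, we call $K$ *finite* and put
$$\mathrm{cost}(K)=\sum_{f}\ \sum_{C\text{ component of }K_f}\big(c_f+w_f|C\cap W|\big)=\lim_{\delta\to0}\mathrm{cost}(\mathcal R(K,\delta)).$$

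Now let $\mathcal B\sqsubseteq^x\mathcal D$ be locally finite and in normal form, and let $\theta\in(0,1)$ be irrational. Put $y_j=g_j+\theta(g_{j+1}-g_j)$, and *round* every timepoint between $y_{j-1}$ and $y_j$ to $g_j$. For a hole $H$, let $H^\theta$ be the convex hull of its rounded points. Let $K^\theta_f$ be the union of the sets $H^\theta$ over the holes of $f$ in $\mathcal B$.

**Theorem 1 (Rounding).** *If $\mathcal B$ is $\Pi$-consistent, then every $K^\theta$ is an $x$-pattern. If $\mathcal B$ is also finite and $\theta$ is uniformly distributed, then $\mathbb E[\mathrm{cost}(K^\theta)]\le\mathrm{cost}(\mathcal B)$. Consequently, $\mathrm{opt}_x$ is the minimum cost of a finite $x$-pattern.*

Thus $\mathrm{opt}_x$ is rational, and a single pattern supplies $\varepsilon$-optimal candidates for all $\varepsilon$. On the smallest grid, their endpoints have only $O(|\mathcal D|)$ distinct fractional parts.

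## 5 Data Complexity Analysis

All results concern data complexity. The program and the query predicate are fixed. The input consists of the weighted dataset, the constants and interval of the query, and any threshold, with numbers in binary. Upper bounds hold for every program of the class considered, and lower bounds for some program in it.

The table summarizes the results for arbitrary programs. Rows marked † assume bounded datasets.

| Task | $x\in\{s,i\}$ | $x=p$, positive penalties | $x=p$, any penalties |
|---|---|---|---|
| Is $\mathrm{opt}_x<k$? | PSpace-complete | PSpace-complete | PSpace-complete |
| CQA | PSpace-complete | PSpace-complete | PSpace-complete |
| Intersection † | PSpace-complete | PSpace-complete | PSpace-complete |
| Brave † | PSpace-complete | ExpSpace-complete | undecidable |
| Is $\mathrm{opt}_x$ attained? † | in PSpace | ExpSpace-complete | undecidable |

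### 5.1 Results for Arbitrary Programs and Datasets

Theorem 1 turns the computation of $\mathrm{opt}_x$ into a shortest-path problem on a graph whose vertices have polynomial size. For CQA, we test whether forbidding the query strictly increases the optimum.

**Theorem 2.** *For every $x$, the value $\mathrm{opt}_x$ is computable in polynomial space. Deciding whether $\mathrm{opt}_x<k$ and deciding entailment under optimal $x$-CQA semantics are PSpace-complete. For bounded datasets and a given $\varepsilon>0$, an $\varepsilon$-optimal $x$-candidate can be output using polynomial working space.*

Rounding also applies to infinite repairs of unbounded data, with no window. For a locally finite $\mathcal B\sqsubseteq^p\mathcal D$ in normal form, let $\mathrm{cost}_n(\mathcal B)$ be the sum of $c_f+w_f|H\cap[0,n]|$ over all facts $f$ and their holes $H$ that meet $[0,n]$. Let $\mathrm{avg}$ be the infimum of $\liminf_n\mathrm{cost}_n(\mathcal B)/n$ over all such $\Pi$-consistent $\mathcal B$.

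**Theorem 3.** *The value $\mathrm{avg}$ is rational and computable in polynomial space. It is approached by sets $\mathcal B$ that are periodic from some timepoint on.*

### 5.2 Results for Propositional Programs

Excluding punctual ranges is the classical way to make metric temporal logic decidable [Alur et al., 1996]. Here it yields tractability, even though a good candidate may need exponentially many holes.

**Theorem 4.** *Let $\Pi$ be propositional. Computing $\mathrm{opt}_x$, computing $\mathrm{avg}$, and deciding optimal $x$-CQA entailment of propositional queries take*

1. *polynomial time if $\Pi$ is non-punctual;*
2. *time $2^{O(m)}$ times a polynomial in general, where $m$ is the number of distinct fractional parts of endpoints in $\mathcal D$.*

The restriction on ranges in the first item cannot be dropped unless P = NP.

**Proposition 2.** *There is a non-recursive propositional program, whose only temporal operator is one occurrence of $\Diamond^-_{\{1\}}$, for which computing $\mathrm{opt}_x$ is NP-hard for every $x$.*

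For atemporal data, moving from maximal to optimal repairs typically raises complexity [Lopatenko and Bertossi, 2007; Bienvenu et al., 2014]. In the fragment of Theorem 4(1), it lowers it.

**Proposition 3.** *For propositional non-punctual programs, deciding whether every $s$-repair entails a propositional query is coNP-complete. Hardness holds for bounded datasets.*

### 5.3 Results for Bounded Datasets

The intersection semantics combines infinitely many candidates. It remains manageable because the least cost of losing a given timepoint is a concave function on each gap.

**Theorem 5.** *For bounded datasets and every $x$, entailment under optimal $x$-intersection semantics is PSpace-complete.*

Rounding need not preserve entailed queries, and it preserves cost only up to $\varepsilon$. The next theorem shows that both limitations are inherent.

**Theorem 6.** *For bounded datasets, consider optimal $x$-brave entailment and the problem of whether some $x$-candidate has cost $\mathrm{opt}_x$.*

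1. *For $x\in\{s,i\}$, both are in PSpace, and the first is PSpace-complete.*
2. *For $x=p$ and positive penalties, both are ExpSpace-complete.*
3. *For $x=p$ and arbitrary penalties, both are recursively enumerable and undecidable.*

*The lower bounds in (2) and (3) hold for propositional programs.*

The contrast is already visible when only duration is counted.

**Corollary 1.** *Consider bounded datasets with unit rates, zero penalties, and a window covering all facts. For every program, the existence of a $p$-candidate of cost less than $k$ is decidable in PSpace. For some propositional program, the existence of a $p$-candidate of cost at most $k$ is undecidable.*

## 6 Conclusion and Future Work

Measuring what a repair deletes gives a CQA semantics for DatalogMTL over dense time that can keep parts of facts, is always defined, and has the data complexity of classical reasoning. For propositional non-punctual programs it is tractable. Working with near-optimal candidates is essential, since the existence of an exactly optimal one is undecidable in general.

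We have not classified the brave and intersection semantics for unbounded datasets, or their exact complexity in the tractable fragment. Another question is whether some form of rounding survives restricted negation, since Lemma 1 relies on rule bodies being positive. On the practical side, patterns reduce optimal repair of bounded data to a finite choice of grid points and gaps, which suggests MaxSAT encodings.

## A Proofs for Section 3

**Proof of Proposition 1.** The empty set is a candidate, so $0\le\mathrm{opt}_x\le\mathrm{cost}(\emptyset)<\infty$. The sets of $\varepsilon$-optimal candidates are therefore non-empty, and they are nested. Together with monotonicity of entailment, this gives the two implications. Under the last hypothesis, $\mathcal D$ is the only $\varepsilon$-optimal candidate once $\varepsilon$ is below every penalty. ∎

## B Proofs for Section 4

**Proof of Lemma 1.** Write $t\Vdash A$ if $A$ is true at $h(t)$ in $\mathfrak M$. Let $\bar\varrho$ be the closure of $\varrho$ in $\mathbb R$.

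Since $h$ is monotone and commutes with integer shifts, $t'-t\in\varrho$ implies $h(t')-h(t)\in\bar\varrho$. Suppose that $h(t)$ or $h(t')$ is rational. Then, for an integer $k$, the equality $h(t')-h(t)=k$ forces $t'=t+k$, because rationals have unique preimages. In this case $t'-t$ and $h(t')-h(t)$ compare in the same way with every integer.

*Claim (a): $t\Vdash\boxplus_\varrho A$ iff $s\Vdash A$ for all $s\in t+\varrho$.*

Let $y=h(t)$. If $y$ is rational, the rational values of $h$ on $t+\varrho$ are exactly the points of $y+\varrho$, and its irrational values are interior to $y+\bar\varrho$. Both sides then say that $A$ is true throughout $y+\varrho$.

If $y$ is irrational, $h$ is constant near $t+k$ for every integer $k$. The values of $h$ on $t+\varrho$ lie in $y+\bar\varrho$, and they include its finite endpoints and all its rational points. Both sides then say that $A$ is true at all rationals of some open interval containing $y+\bar\varrho$.

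*Claim (b): if $t'\in t+\varrho$, $t'\Vdash A'$, and $s\Vdash A$ for all $s\in(t,t')$, then $t\Vdash A\,\mathcal U_\varrho\,A'$.*

If $t'=t$, then $0\in\varrho$, so $A'$ implies $A\,\mathcal U_\varrho\,A'$ everywhere. Otherwise let $y=h(t)$ and $y'=h(t')$. The literal $A$ is true at all rationals strictly between $y$ and $y'$. If $y$ is irrational, $A$ is also true near $y$, since $h$ equals $y$ just after $t$. Likewise, if $y'$ is irrational, both $A$ and $A'$ are true near $y'$.

Let $u=y$ if $y$ is rational, and otherwise let $u$ be any rational sufficiently close to $y$. It suffices to find a rational $u'\in u+\varrho$ that equals $y'$ if $y'$ is rational and is close to $y'$ otherwise. Such a $u'$ witnesses $A\,\mathcal U_\varrho\,A'$ at $u$. There are three cases.

- If $y$ and $y'$ are rational, then $y'-y\in\varrho$.
- If exactly one is rational, then $y'-y$ is irrational, hence interior to $\bar\varrho$. Any sufficiently close choice works.
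- If both are irrational, take $u'=u+e$ for some $e\in\varrho$ sufficiently close to $y'-y$.

This proves (b). Both claims have mirror images for the past, and $\Diamond^+_\varrho A$ is equivalent to $\top\,\mathcal U_\varrho\,A$. By induction, every ground literal $A$ that is true at $t$ in $\mathfrak M^h$ satisfies $t\Vdash A$. By (a), the converse holds for literals that use only boxes.

Suppose a ground rule body is true at $t$ in $\mathfrak M^h$. Its finitely many literals are then true at $h(t)$ in $\mathfrak M$, on a common neighbourhood if $h(t)$ is irrational. Hence the head is true there too. It is therefore not $\bot$, and it is true at $t$ in $\mathfrak M^h$. ∎

From now on, $d$ is a positive integer such that all penalties, and all products of a rate and a gap length, are multiples of $1/d$. It can be chosen with polynomially many bits in the size of the input and the grid.

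**Proof of Theorem 1.** The finite endpoints of $\iota_f$ are grid points, so $K^\theta$ is a pattern. A hole that is an initial part, a final part, or all of $\iota_f$ rounds to the same kind of part of the closure of $\iota_f$. Hence $\mathcal R(K^\theta,\delta)\sqsubseteq^x\mathcal D$.

For consistency, fix a small $\delta$ and an irrational $\eta\in(0,\delta)$. Define $h$ as follows:

- $h$ has the constant value $y_j$ between $g_j+\eta$ and $g_{j+1}-\eta$;
- $h(g_j)=g_j$;
- $h$ maps the rationals between $g_j-\eta$ and $g_j$ increasingly onto those between $y_{j-1}$ and $g_j$;
- $h$ maps the rationals between $g_j$ and $g_j+\eta$ increasingly onto those between $g_j$ and $y_j$.

These bijections exist by Cantor's theorem on countable dense orders, and we choose them periodically. Then $h$ is a collapse.

Let $\mathfrak M$ be a model of $\mathcal B$ and $\Pi$. By Lemma 1, it suffices to show that $\alpha_f$ is true in $\mathfrak M^h$ at every $t\in\iota_f$ whose distance from $K^\theta_f$ exceeds $\delta$.

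Suppose $h(t)=y_j$. The gap containing $t$ lies in $\iota_f$ but not in $K^\theta_f$, so no hole of $f$ has points on both sides of $y_j$. The holes are locally finite and their finite endpoints are rational. Thus some neighbourhood of $y_j$ meets no hole, and $\alpha_f$ is true at $y_j$.

Otherwise $|t-g_j|<\eta$ for some $j$, so $g_j\notin K_f^\theta$. The point $h(t)$ lies in $\iota_f$ and rounds to $g_j$, so it lies in no hole. Again $\alpha_f$ is true at $h(t)$. Hence $K^\theta$ is an $x$-pattern.

The gap $(g_j,g_{j+1})$ lies in $K_f^\theta$ iff some hole has points on both sides of $y_j$. The probability of this event is the fraction of the gap covered by holes. So, for every bounded interval $J$ with endpoints in $G$,
$$\mathbb E\,|K^\theta_f\cap J|=\sum_{H\text{ hole of }f}|H\cap J|.\tag{1}$$
Moreover, $K^\theta_f$ has at most as many components as $f$ has holes. Taking $J=W$ gives the bound on the expected cost.

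Thus every $x$-candidate costs at least as much as some finite $x$-pattern. Conversely, the cost of a finite $x$-pattern is a limit of costs of $x$-candidates. So the two infima agree. The one over patterns is attained, because their costs are non-negative multiples of $1/d$. ∎

## C Proofs for Section 5.1

### C.1 Reduction to Shortest Paths

Let $G$ be a grid with $m$ points in $[0,1)$, by default the smallest one, and fix a small $\delta$.

**Cells.** The points of $G\cup(G-\delta)\cup(G+\delta)$ and the open intervals between consecutive ones are the *cells*. *Block* $n$ consists of the $6m$ cells in $[n,n+1)$. An interpretation or set of facts is *cellular* if each atom has a constant truth value on each cell.

Any two points of a cell are related by an automorphism that preserves all cells. Hence every temporal formula is constant on each cell of a cellular interpretation. For the same reason, the least model of a consistent cellular set is cellular.

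Give the cell $(g_j+\delta,g_{j+1}-\delta)$ the *nominal length* $g_{j+1}-g_j$, and all other cells nominal length $0$. The *nominal cost* of a cellular set is defined like its cost, using nominal lengths. For a finite set, it is the limit of the costs of its images under $G$-automorphisms that shrink $\delta$ to $0$. For $\mathcal R(K,\delta)$, it equals $\mathrm{cost}(K)$. By Theorem 1,

> (∗) $\mathrm{opt}_x$ is the least nominal cost of a $\Pi$-consistent cellular $\mathcal B\sqsubseteq^x\mathcal D$ in normal form.

Infinite sets $\mathcal B$ may be allowed in (∗). Indeed, at finite nominal cost, a fact can have infinitely many holes only if $x=p$ and its penalty is zero. We can then delete all of that fact outside a bounded union of blocks containing $W$, at no extra cost.

**Formulas.** Ground $\Pi$ and rewrite its literals using Boolean connectives and the following standard equivalences, together with their mirror images. Here $\varrho^\infty$ is $\varrho$ extended to $\infty$ on the right, and $a>0$.
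$$\begin{aligned}
\boxplus_\varrho A&\equiv\neg\Diamond^+_\varrho\neg A\\
\Diamond^+_\varrho A&\equiv\top\,\mathcal U_\varrho\,A&&\text{for unbounded }\varrho\\
A\,\mathcal U_\varrho\,A'&\equiv\Diamond^+_\varrho A'\wedge(A\,\mathcal U_{\varrho^\infty}A')&&\text{for bounded }\varrho\\
A\,\mathcal U_{[0,\infty)}A'&\equiv A'\vee(A\,\mathcal U\,A')\\
A\,\mathcal U_{(a,\infty)}A'&\equiv\boxplus_{(0,a]}\big(A\wedge(A\,\mathcal U\,A')\big)\\
A\,\mathcal U_{[a,\infty)}A'&\equiv\boxplus_{(0,a)}A\wedge\boxplus_{(0,a]}\big(A'\vee(A\wedge(A\,\mathcal U\,A'))\big)
\end{aligned}$$
Only bounded diamonds and the operators $\mathcal U,\mathcal S$ with range $(0,\infty)$ remain, and no new punctual range appears. Let $\Phi$ contain the resulting subformulas, the atoms of $\mathcal D$, and the negations of all these. It has polynomial size.

**Labellings.** A *labelling* gives each cell a subset of $\Phi$, which the cell is said to contain. It also gives a *status* in $\{0,1,2\}$ to each atom that $\mathcal D$ asserts on the cell. Status $1$ means *kept*, and the other two mean *lost*. A labelling is *valid* if the following conditions and their mirror images for past operators hold.

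- **(L1)** Each label respects $\top$ and the Boolean connectives, satisfies the ground rules, and contains the kept atoms.
- **(L2)** A cell $C$ contains $\Diamond^+_\varrho A$ iff some cell meeting $t+\varrho$ contains $A$. The choice of $t\in C$ is immaterial.
- **(L3)** Let $C'$ be the cell after $C$. If $C$ is a point, it contains $A\,\mathcal U\,A'$ iff $C'$ does. If $C$ is open, it contains $A\,\mathcal U\,A'$ iff it contains $A$ and one of the following holds: $C$ contains $A'$; $C'$ contains $A'$; $C'$ contains both $A$ and $A\,\mathcal U\,A'$.
- **(L4)** From a cell to the next within a fact, its status does not decrease if $x=i$, and does not change if $x=s$.
- **(L5)** For each $A\,\mathcal U\,A'$ in $\Phi$, cells containing $A'$ or $\neg(A\,\mathcal U\,A')$ occur arbitrarily far to the right.

In a valid labelling, each cell contains exactly the formulas true in the interpretation given by the atoms. This follows by induction on formulas. For $\mathcal U$, condition (L3) propagates the formula backwards from any witness. It also propagates the formula forwards until a witness is met, which happens by (L5).

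The kept atoms therefore form a consistent cellular $\mathcal B\sqsubseteq^x\mathcal D$. Conversely, every such $\mathcal B$ arises in this way, by labelling cells according to its least model.

We distribute the nominal cost over the cells. A cell in $W$ is charged $w_f$ times its nominal length for each fact $f$ lost there. The penalty for a hole is charged to the cell of that hole nearest to $\{0\}$ in the order of cells. By normal form, adjacent cells on which $\mathcal D$ asserts the same atom belong to the same fact. So both (L4) and the charges can be read off adjacent cells.

**Paths.** Let $\beta\ge1$ be an integer bounding the finite endpoints of ranges. For now, the *summary* of a labelled block is its entire labelling. Appendix D uses shorter summaries. A *vertex* is a sequence of $2\beta+1$ summaries.

For $n\in\mathbb Z$, define a matrix $M_n$ indexed by vertices. Put $M_n(v,v')=\infty$ unless $v'$ arises from $v$ by dropping the first summary and appending another. Otherwise, regard $v$ as describing blocks $n-\beta,\dots,n+\beta$. Let $M_n(v,v')$ be the least total charge of a labelling of block $n$ that has the middle summary of $v$ and satisfies (L1)–(L4) at its cells. If there is no such labelling, the entry is $\infty$.

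A *fair path* is a sequence $(v_n)_{n\in\mathbb Z}$ whose weights $M_n(v_n,v_{n+1})$ are all finite and whose middle summaries satisfy (L5). This last requirement says that certain sets of vertices, one for each $\mathcal U$-formula, are visited infinitely often to the right. The same holds for $\mathcal S$-formulas to the left. We call these the *$\mathcal U$-sets* and *$\mathcal S$-sets*.

**Lemma 2.** *Every valid labelling gives a fair path whose $n$th weight is at most the charge of block $n$. Every fair path gives a valid labelling whose block charges equal its weights. Hence $\mathrm{opt}_x$ is the least total weight of a fair path.*

*Proof.* In one direction, list the summaries. In the other, concatenate labellings that realize the weights. Conditions (L1)–(L4) and the charges in a block depend on other blocks only through the summaries in its vertex. The last claim follows from (∗). ∎

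The matrix $M_n$ depends only on the sign of $n$ and, up to translation, on $\mathcal D$ and $W$ within blocks $n-1,n,n+1$. So there is an $N$ with polynomially many bits, exceeding the absolute values of all finite endpoints, such that $M_n$ is a fixed matrix $M_+$ for $n\ge N$ and a fixed matrix $M_-$ for $n<-N$. The sequence in between consists of $O(|\mathcal D|)$ runs of equal matrices.

Weights are multiples of $1/d$, so a path of finite weight has only finitely many non-zero edges. If it is fair, its right tail contains a closed $M_+$-walk of weight zero that visits all $\mathcal U$-sets. Conversely, repeating such a walk gives a fair tail. Let $\mathrm{right}(v)$ be the least weight of an $M_+$-path from $v$ to such a walk, and define $\mathrm{left}(v)$ symmetrically. With $\otimes$ denoting the min-plus product,
$$\mathrm{opt}_x=\min_{v,v'}\big(\mathrm{left}(v)+(M_{-N}\otimes\dots\otimes M_{N-1})(v,v')+\mathrm{right}(v')\big).\tag{2}$$

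We also need a version of the usual reduction from entailment to inconsistency [Brandt et al., 2018].

**Lemma 3.** *For $q=Q(\vec a)@\iota$, there are a program $\Pi_q\supseteq\Pi$ and a set $\mathcal D_q$ of at most three punctual facts over fresh predicates such that a $\Pi$-consistent $\mathcal B\sqsubseteq^p\mathcal D$ entails $q$ iff $\mathcal B\cup\mathcal D_q$ is $\Pi_q$-inconsistent. For fixed $\Pi$ and $Q$, there are finitely many programs $\Pi_q$, and each has a model. The added rules are non-punctual, and propositional if $Q$ is nullary.*

*Proof.* Pick $t_0\in\iota$. Add the fact $S(\vec a)@\{t_0\}$ and the rule $\bot\leftarrow S(\vec v)\wedge Q(\vec v)\wedge A_{\rm left}\wedge A_{\rm right}$. Let $b$ be the right endpoint of $\iota$.

- If $b=\infty$, let $A_{\rm right}=\boxplus_{[0,\infty)}Q(\vec v)$.
- If $b$ is finite and $b\notin\iota$, add $E@\{b\}$ and let $A_{\rm right}=Q(\vec v)\,\mathcal U_{[0,\infty)}E$.
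- If $b\in\iota$, add $E@\{b\}$ and the rule $F(\vec v)\leftarrow E\wedge Q(\vec v)$, and let $A_{\rm right}=Q(\vec v)\,\mathcal U_{[0,\infty)}F(\vec v)$.

Define $A_{\rm left}$ symmetrically with other fresh predicates. Over the least model of $\mathcal B$ and $\Pi$, the new constraint is violated exactly when $Q(\vec a)$ is true throughout $\iota$. ∎

### C.2 Proof of Theorem 2

Vertices have polynomial size, and matrix entries are computable in polynomial space. To test $\mathrm{opt}_x\le k$, guess the two closed walks and the connecting path in (2), one vertex at a time. We store only a constant number of vertices, the index $n\in[-N,N]$, the accumulated weight up to $k$, and flags for the $\mathcal U$- and $\mathcal S$-sets. By Savitch's theorem, the test is in PSpace. Binary search over the multiples of $1/d$ up to $\mathrm{cost}(\emptyset)$ gives $\mathrm{opt}_x$.

For bounded data, we can choose $v_{-N},\dots,v_N$ one after another, using the same test to ensure that the path still extends to an optimal one. We output the kept intervals along the way. The actual cost exceeds the nominal one by at most $2\delta m(|W|+2)\sum_fw_f$, which is below $\varepsilon$ for a $\delta$ of polynomial size.

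For CQA, give the facts of $\mathcal D_q$ rate $0$ and penalty $\mathrm{cost}(\emptyset)+1$. Let $\mathrm{opt}'_x$ be the optimum for $\mathcal D\cup\mathcal D_q$ and $\Pi_q$. A candidate for this instance that loses a new fact costs at least $\mathrm{opt}_x+1$. The other candidates are exactly the sets $\mathcal R\cup\mathcal D_q$ where $\mathcal R$ is an original candidate that does not entail $q$. Therefore
$$q\text{ is entailed under optimal }x\text{-CQA semantics}\iff\mathrm{opt}'_x>\mathrm{opt}_x.\tag{3}$$

For the lower bounds, we use that consistency checking is PSpace-hard for a fixed program [Wałęga et al., 2019]. The data may be assumed bounded, since an unbounded fact can be generated from a punctual fact over a fresh predicate by unbounded boxes in a rule head. With unit penalties, $\mathrm{opt}_x<1$ iff the data are consistent.

Now replace each head $\bot$ by $\boxplus_{[0,\infty)}\boxminus_{[0,\infty)}Z$ for a fresh $Z$. The data become consistent, and they entail $Z@\{0\}$ iff they were inconsistent before. By Proposition 1, all three optimal semantics are PSpace-hard, even for bounded data and positive penalties. ∎

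### C.3 Proof of Theorem 3

Build the matrices with $x=p$ and $[0,\infty)$ in place of $W$. The correspondence between valid labellings and fair paths is unaffected. Consider the graph of finite entries of $M_+$. Call a strongly connected component *useful* if some fair path eventually stays in it. One exists, because the empty set is consistent. Let $\mu$ be the least mean weight of a simple cycle in a useful component. We show that $\mathrm{avg}=\mu$.

Let $\mathcal B$ be locally finite and consistent. Let $Z_n(\theta)$ be the total charge of blocks $0,\dots,n-1$ for $\mathcal R(K^\theta,\delta)$, which is a step function of $\theta$. By Theorem 1 and Lemma 2, each irrational $\theta$ gives a fair path. Decomposing its tail into cycles yields $\liminf_nZ_n(\theta)/n\ge\mu$.

Every penalty counted in $Z_n(\theta)$ belongs to a component that meets $[0,n]$. Unless this component contains $0$ or $n$, it comes from a hole of $\mathcal B$ inside $(0,n)$. Together with (1), this gives
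$$\mathbb E Z_n\le\mathrm{cost}_n(\mathcal B)+2\sum_fc_f.$$
By Fatou's lemma, $\liminf_n\mathrm{cost}_n(\mathcal B)/n\ge\mu$.

Conversely, follow a fair path into a useful component that contains an optimal cycle. Then repeat forever a closed walk consisting of many turns of this cycle and one tour of the whole component. The resulting path is fair, and its mean weight is as close to $\mu$ as desired. It gives an eventually periodic consistent set. Taking $\delta$ small makes the difference between actual and nominal cost per block arbitrarily small.

A simple cycle has at most exponential length, so $\mu$ is a fraction with polynomially many bits. A component is useful iff it has a closed walk visiting all $\mathcal U$-sets and is reachable, through $M_-$, $M_{-N},\dots,M_{N-1}$, and $M_+$, from a closed $M_-$-walk visiting all $\mathcal S$-sets. We can guess these walks and a cycle as in C.2, keeping the weight and length of the cycle. So $\mu\le k$ is decidable in PSpace, and trying all fractions of the relevant size gives $\mu$. ∎

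## D Proofs for Section 5.2

**Proof of Theorem 4.** By (3), it suffices to compute $\mathrm{opt}_x$ and $\mathrm{avg}$. Facts whose predicates do not occur in the program can be kept at no cost, so we ignore them. Then $\Phi$ has constant size, and there are $2^{O(m)}$ vertices.

If $\Pi$ is non-punctual, we shorten the summary of a block. It now consists of

- the labels and statuses of its first and last cells;
- for each $A\in\Phi$, the positions of the first and last cells containing $A$, if there are any.

Every range has length at least $1$, so $t+\varrho$ meets each block in an initial or a final segment. Such a segment meets a cell containing $A$ iff it meets the first or the last one. Thus the short summaries determine the right-hand side of (L2). They also determine (L5) and everything needed across block boundaries. Lemma 2 and equation (2) therefore remain valid, and there are now only $m^{O(1)}$ vertices.

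Once a vertex is fixed, all conditions on the middle block, including having the required summary, concern one cell or two adjacent cells. Each cell has a constant number of possible labels and statuses. Each matrix entry is therefore computable in polynomial time by dynamic programming over the $6m$ cells.

In both cases, we evaluate (2) in time polynomial in the input and the number of vertices. Each run of equal matrices is handled by repeated squaring, and all entries keep polynomially many bits. The values $\mathrm{left}$ and $\mathrm{right}$ come from the strongly connected components of the zero-weight edges and a shortest-path computation. For $\mathrm{avg}$, we find the useful components in the same way and apply the minimum mean cycle algorithm of Karp [1978]. ∎

**Proof of Proposition 2.** Maximum independent set is NP-hard for graphs given by a set $V\subseteq\{0,\dots,n-1\}^2$, with distinct points adjacent when both coordinates differ by at most one [Ebadi et al., 2022]. Represent $(i,j)\in V$ by the fact
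$$P_{j\bmod2}@\Big[i+\tfrac{j}{n+1},\ i+\tfrac{j+1}{n+1}\Big]$$
with rate $0$ and penalty $1$. Use the rules
$$P\leftarrow P_0,\qquad P\leftarrow P_1,\qquad\bot\leftarrow P_0\wedge P_1,\qquad\bot\leftarrow P\wedge\Diamond^-_{\{1\}}P.$$
A set of these facts is consistent iff its points are independent. In any candidate, the facts without holes form such a set, and every other fact costs at least $1$. Deleting the other facts entirely costs exactly $1$ each. So $|V|-\mathrm{opt}_x$ is the independence number. ∎

**Proof of Proposition 3.** By Theorem 4 with unit penalties, consistency and classical entailment take polynomial time. We can thus guess an $s$-repair that does not entail the query and verify it, which gives membership in coNP.

For hardness, we use the tiling form of the Cook–Levin theorem. For some fixed finite tile set with horizontal and vertical compatibility relations, it is NP-hard to decide whether an $n\times n$ square can be tiled, given the permitted tiles for each position. By padding, we assume that $n\ge2$ and that the last column permits only a tile compatible with all tiles.

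Number the positions $r=0,\dots,n^2-1$ row by row. Let $J_r=(r/n,(r+1)/n]$, so that $J_{r+n}=J_r+1$. The dataset contains $X@\{0\}$, $Z@\{n-1\}$, and $T_a^{r\bmod2}@J_r$ for every tile $a$ permitted at $r$. For tiles $a,b$ and $e\in\{0,1\}$, the rules are
$$\begin{aligned}
&T_a\leftarrow T_a^e,\qquad E_b\leftarrow T_b,\qquad E_b\leftarrow\Diamond^-_{[0,1]}X,\\
&Y_{ab}\leftarrow T_a\wedge\boxplus_{[0,1]}E_b,\qquad\bot\leftarrow X\wedge Z,\\
&\bot\leftarrow T_a\wedge T_b&&\text{if }a\ne b,\\
&\bot\leftarrow T_a^e\wedge(T_b^{1-e}\,\mathcal U\,\top)&&\text{if }b\text{ cannot follow }a\text{ horizontally},\\
&X\leftarrow Y_{ab}\wedge(Y_{ab}\,\mathcal S\,X)&&\text{if }b\text{ can follow }a\text{ vertically}.
\end{aligned}$$

A subset without the $Z$-fact is consistent iff its tile facts form a horizontally correct partial tiling. Take such a subset containing $X@\{0\}$. Call $r$ *good* if positions $r$ and $r+n$ carry vertically compatible tiles. Let $r^*\le n^2-n$ be the first position that is not good. We claim that $X$ is derived exactly on $[0,r^*/n]$.

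Suppose $X$ holds on $[0,r/n]$ and $r$ is good, with tiles $a$ and $b$. Then $E_b$ holds on $[0,1+(r+1)/n]$. So $Y_{ab}$, and then $X$, hold on $J_r$.

Conversely, interpret $X$ as $[0,r^*/n]$. To derive $X$ at a later point, some $Y_{ab}$ with compatible $a,b$ must hold at a point $t\in J_{r^*}$. Then $T_a$ holds at $t$ and $E_b$ at $t+1$. Since $t+1>1+r^*/n$, also $T_b$ holds at $t+1$. This would make $r^*$ good, so the claim follows.

Thus $X$ reaches $n-1$ iff the tiling is complete and correct. If such a tiling exists, it extends together with $X@\{0\}$ to an $s$-repair, which omits the $Z$-fact. Otherwise the $Z$-fact can be added to every consistent subset. Hence every $s$-repair entails $Z@\{n-1\}$ iff there is no tiling. ∎

## E Proofs for Section 5.3

The PSpace lower bounds were proved in C.2. In this section $\mathcal D$ is bounded, and $G$ is the smallest grid that also contains the timepoints of $\mathcal D_q$. Then $G$-automorphisms preserve entailment of $q$.

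### E.1 Proof of Theorem 5

For $t$ in the closure of $\iota_f$, let $\varphi_f(t)$ be the infimum of the costs of the $x$-candidates in which $t$ lies in the closure of a hole of $f$.

Extending a hole within $\iota_f$ up to another point keeps an $x$-candidate an $x$-candidate. It creates no new hole and costs at most $w_f$ times the distance. Hence $\varphi_f$ is $w_f$-Lipschitz, and for $t\in\iota_f$,
$$\alpha_f@\{t\}\in\mathcal I_\varepsilon\iff\varphi_f(t)\ge\mathrm{opt}_x+\varepsilon.\tag{4}$$

Next, $\varphi_f$ is concave on each gap in $\iota_f$. Let $t$ lie in such a gap, and let $\mathcal R$ be a candidate counted in $\varphi_f(t)$. For $u$ in the same gap, let $\pi_u$ be the piecewise linear $G$-automorphism that maps $t$ to $u$ and has breakpoints only in $G\cup(t+\mathbb Z)$. The cost of $\pi_u(\mathcal R)$ is affine in $u$, is at least $\varphi_f(u)$, and equals $\mathrm{cost}(\mathcal R)$ at $u=t$. So if $t=\lambda u_1+(1-\lambda)u_2$ with $\lambda\in[0,1]$, then
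$$\mathrm{cost}(\mathcal R)\ge\lambda\varphi_f(u_1)+(1-\lambda)\varphi_f(u_2).$$
Taking the infimum over $\mathcal R$ gives concavity, which extends to the closed gap by continuity.

We have $\varphi_f\ge\mathrm{opt}_x$, and a concave function with an interior minimum is constant. So the sets $K^*_f=\{t\mid\varphi_f(t)=\mathrm{opt}_x\}$ form a pattern. By (4), we obtain two inclusions.

- For every $\varepsilon>0$, there is a small $\delta$ with $\mathcal I_\varepsilon\sqsubseteq^p\mathcal R(K^*,\delta)$. This follows from the Lipschitz bound.
- For every small $\delta$, there is an $\varepsilon>0$ with $\mathcal R(K^*,\delta)\sqsubseteq^p\mathcal I_\varepsilon$. Indeed, the points of the closure of $\iota_f$ at distance at least $\delta$ from $K_f^*$ form finitely many closed intervals, each inside a closed gap. On each of them, $\varphi_f$ is least at an endpoint, where it exceeds $\mathrm{opt}_x$.

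In particular, $\mathcal R(K^*,\delta)$ is consistent. Whether it entails $q$ does not depend on $\delta$. So $q$ is entailed under the intersection semantics iff $\mathcal R(K^*,\delta)$ entails $q$ for one fixed small $\delta$.

It remains to test this in polynomial space. If a grid point $t$ lies in the closure of a hole $H$, then $t\in H^\theta$ for every $\theta$. Hence the argument for (∗) shows that $\varphi_f(t)$ is the least nominal cost subject to $f$ being lost in a cell whose closure contains $t$. There are at most three such cells, and we can impose each in turn in the algorithm of C.2. To test whether a gap lies in $K^*_f$, we add its midpoint to the grid and evaluate $\varphi_f$ there.

We can therefore decide in polynomial space whether $\mathcal R(K^*,\delta)$ keeps a given atom on a given cell. Finally, we search for a fair path for $\Pi_q$ and $\mathcal D\cup\mathcal D_q$ in which the kept atoms are exactly those of $\mathcal R(K^*,\delta)\cup\mathcal D_q$, computing these on demand. By Lemma 3, such a path exists iff $q$ is not entailed. ∎

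### E.2 Proof of Theorem 6

**Upper bounds.** Let $\mathcal R$ be an $x$-candidate with $k$ holes. Refine $G$ by the endpoints of $\mathcal R$ and their integer translates, and call the resulting gaps *subgaps*. We may periodically reassign positive rational lengths to the subgaps, provided their total within each gap of $G$ is unchanged. Each reassignment is realized by a $G$-automorphism. It yields a candidate, called a *variant* of $\mathcal R$, that entails $q$ iff $\mathcal R$ does.

The cost of a variant is an affine function of these lengths. Its infimum $\mathrm{low}(\mathcal R)$ is obtained by giving the whole length of each gap in $[0,1)$ to a subgap with least coefficient. So $\mathrm{low}(\mathcal R)$ is a multiple of $1/d$, computable in time polynomial in the sizes of $\mathcal R$ and the input.

Brave entailment holds iff some candidate $\mathcal R$ entails $q$ and has $\mathrm{low}(\mathcal R)=\mathrm{opt}_x$. For the forward direction take $\varepsilon=1/d$, and for the converse use the variants. Also, if $\mathrm{cost}(\mathcal R)=\mathrm{opt}_x$, then all variants have this cost, because an affine function that attains its minimum on a relatively open convex set is constant.

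For both problems we may therefore assume that the subgaps within each gap have equal length. Then $\mathcal R$ has size polynomial in $k$ and the input, and it can be guessed and checked in space polynomial in that size.

For $x\in\{s,i\}$, we have $k\le2|\mathcal D|$. For positive penalties, we have $k\le\mathrm{opt}_x/\min_fc_f$, which is at most exponential. In general, we can enumerate all candidates.

**Lower bounds.** We let the candidate supply the tape of a Turing machine. Configurations are copied by punctual rules, as in the classical undecidability proofs for dense time [Alur et al., 1996].

Let $\mathcal A$ be a deterministic machine with a one-way infinite tape that never moves off the left end. We require that it stays in the same configuration forever once it accepts, and that its head moves arbitrarily far to the right on inputs that it does not accept. Let $n\ge1$ be the input length.

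- For (2), let $\mathcal A$ accept an ExpSpace-complete language using at most $2^n$ squares on accepted inputs. Set $L=2^n$ and $c=1$.
- For (3), let $\mathcal A$ accept the halting problem. A step counter on the tape ensures the requirement. Set $L=1$ and $c=0$.

Configurations are words over an alphabet $\Gamma$ of tape symbols, including the blank $\sqcup$, and *head symbols*, which also carry a state. Let $\tau(\sigma',\sigma,\sigma'')$ be the next content of a square holding $\sigma$ between $\sigma'$ and $\sigma''$. The function $\tau$ reads the end markers $\triangleright$ and $\triangleleft$ as blanks. Write $Y^-$ for $Y\,\mathcal S\,\top$ and $Y^+$ for $Y\,\mathcal U\,\top$. These say that $Y$ holds just before and just after the current point.

The first group of rules makes $P_0$ and $P_1$ alternate in *rounds* $[3r,3r+3)$:
$$\begin{gathered}
\bot\leftarrow P_0\wedge P_1,\qquad\boxplus_{\{3\}}\mathsf{Tick}\leftarrow\mathsf{Tick},\\
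\bot\leftarrow P_0\wedge\Diamond^+_{[0,1]}\mathsf{Tick},\qquad\bot\leftarrow P_1\wedge\Diamond^-_{[0,1]}\mathsf{Tick}.
\end{gathered}$$
The second group, with $e\in\{0,1\}$, turns the switching points into blank squares:
$$\begin{gathered}
\mathsf{Switch}\leftarrow P_e^-\wedge P_{1-e}^+,\qquad\mathsf{Same}\leftarrow P_e^-\wedge P_e^+,\\
\boxplus_{\{3\}}\mathsf{Free}\leftarrow\mathsf{Free}\wedge\mathsf{Same},\qquad\boxplus_{\{3\}}\mathsf{Mark}\leftarrow\mathsf{Free}\wedge\mathsf{Switch},\\
\boxplus_{\{3\}}\mathsf{Mark}\leftarrow\mathsf{Mark},\qquad\mathsf{Link}\leftarrow\mathsf{Go}\wedge\mathsf{Free},\qquad C_\sqcup\leftarrow\mathsf{Go}\wedge\mathsf{Mark}.
\end{gathered}$$
The third group runs the machine:
$$\begin{aligned}
&\boxplus_{\{3\}}Y\leftarrow Y&&\text{for }Y\in\{\mathsf{Link},C_\triangleright,C_\triangleleft\},\\
&\boxplus_{\{3\}}C_{\tau(\sigma',\sigma,\sigma'')}\leftarrow(\mathsf{Link}\,\mathcal S\,C_{\sigma'})\wedge C_\sigma\wedge(\mathsf{Link}\,\mathcal U\,C_{\sigma''})&&\text{for }\sigma\in\Gamma\text{ and all }\sigma',\sigma'',\\
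&\bot\leftarrow C_\sigma\wedge(\mathsf{Link}\,\mathcal U\,C_\triangleleft)&&\text{for head symbols }\sigma,\\
&\mathsf{Acc}\leftarrow\Diamond^+_{[0,\infty)}C_\sigma&&\text{for accepting head symbols }\sigma.
\end{aligned}$$

Let $\sigma_1\dots\sigma_n$ be the initial configuration. The window is $[0,3L]$. The dataset contains $P_0@(0,3L)$ and $P_1@(0,3L)$, each with rate $2$ and penalty $c$. It also contains the following *protected* facts, each with rate $0$ and penalty $8L+1$:
$$\begin{gathered}
\mathsf{Tick}@\{0\},\quad\mathsf{Free}@(1,2),\quad\mathsf{Go}@(3L+1,3L+2),\quad C_\triangleright@\{3L\},\quad C_\triangleleft@\{3L+2\},\\
C_{\sigma_j}@\{3L+\tfrac jn\}\quad\text{and}\quad\mathsf{Link}@(3L+\tfrac{j-1}n,\,3L+\tfrac jn)\qquad(1\le j\le n).
\end{gathered}$$
Put $k^*=(6+2c)L$. A candidate of cost below $k^*+1$ keeps all protected facts, so we consider only finite sets $\mathcal R\sqsubseteq^p\mathcal D$ that keep them. Call $\mathcal R$ *tight* if $P_0$ and $P_1$ together cover all but finitely many points of $(0,3L)$.

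*Step 1: every candidate costs at least $k^*$, and one of cost $k^*$ is tight.* The atom $P_0$ is forbidden in the last third of each round, and $P_1$ in the first third. Let $a_e$ be the number of rounds in which $P_e$ is kept somewhere. Then $P_e$ has at least $a_e$ holes.

At least one of the two atoms is lost at each point of $(0,3L)$. If $P_0$ is absent from a round, both are lost on its first third. If $P_1$ is absent, both are lost on its last third. So the lost duration is at least $3L+(2L-a_0-a_1)$, and the cost is at least
$$k^*+(2-c)(2L-a_0-a_1).$$
A cost of $k^*$ forces the lost duration to be exactly $3L$. For a finite set, this means tightness.

*Step 2: the simulation.* Suppose $\mathcal R$ satisfies the first group of rules. Consider the least model of $\mathcal R$ and the rules whose head is not $\bot$. There, $\mathsf{Switch}$ holds at finitely many points and is disjoint from $\mathsf{Same}$. By induction on rounds, $\mathsf{Mark}$ holds at finitely many points of $(3L+1,3L+2)$ and is disjoint from $\mathsf{Free}$.

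Call the points of $[3L,3L+2]$ that carry a $C$-atom *squares*. Two consecutive squares are *linked* if $\mathsf{Link}$ holds everywhere between them. The atom $\mathsf{Link}$ holds at no square. In later rounds, it is copied unchanged and $C$-atoms occur only at translates of squares. The transition rule therefore reads only linked neighbours.

Consider the maximal chain of linked squares starting at $\triangleright$. Induction on $j$ gives the following.

- Suppose the chain does not reach $\triangleleft$. In round $L+j$, each of its squares after $\triangleright$ carries either no symbol or the correct symbol after $j$ steps of $\mathcal A$. No head symbol occurs outside the chain. So the constraint of the third group is never violated.
- Suppose the chain reaches $\triangleleft$. Then round $L+j$ carries exactly the configuration after $j$ steps, up to and including the first time the head is on the last square before $\triangleleft$. The constraint is violated iff such a time exists.

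In particular, a consistent $\mathcal R$ entails $\mathsf{Acc}@\{0\}$ only if $\mathcal A$ accepts. If $\mathcal R$ is tight, every point of $(0,3L)$ satisfies $\mathsf{Switch}$ or $\mathsf{Same}$. Then $\mathsf{Mark}$ and $\mathsf{Free}$ cover $(3L+1,3L+2)$, so the chain reaches $\triangleleft$.

*Step 3: $\mathrm{opt}_p=k^*$.* Let $0<\gamma<\frac12$. For each $r<L$, keep $P_0$ on $(3r,3r+\frac32)$ and $P_1$ on $(3r+\frac32+\gamma,3r+3)$. The uncovered interval breaks the chain, so this set is consistent. Its cost is $k^*+2L\gamma$.

*Step 4: correctness.* Suppose $\mathcal A$ accepts. In case (2), switch from $P_0$ to $P_1$ once inside the middle third of each round, at $L$ distinct offsets. In case (3), switch a sufficiently large odd number of times in $(1,2)$. Either choice gives a tight set of cost $k^*$ with more tape squares than $\mathcal A$ uses. By Step 2, it is consistent and entails $\mathsf{Acc}@\{0\}$. So the optimum is attained and the query is bravely entailed.

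Suppose $\mathcal A$ does not accept. By Step 2, no $1$-optimal candidate entails $\mathsf{Acc}@\{0\}$. Every tight set is inconsistent, because the head reaches its last square. By Steps 1 and 3, the optimum is not attained. ∎

### E.3 Proof of Corollary 1

The first claim is a case of Theorem 2. For the second, take the construction for Theorem 6(3), where $L=1$, and replace the protected facts as follows. Let $\gamma=1/(3n)$.

- Replace $Y@(a,b)$ by $Y_1@(a,b)$ and $Y_2@(a,b)$.
- Replace $Y@\{a\}$ by $Y_1@(a-\gamma,a)$ and $Y_2@(a,a+\gamma)$.
- Add the rule $Y\leftarrow Y_1^-\wedge Y_2^+$.

Here $Y_1,Y_2$ are fresh predicates for each $Y$. For $\mathsf{Link}$, we use separate pairs for odd and even $j$, so that adjacent intervals are not joined. Give all facts rate $1$ and penalty $0$, and let the window cover them.

Every candidate loses duration at least $3$ from $P_0$ and $P_1$. So a candidate has cost at most $3$ iff it is tight and loses only finitely many points of the other facts. In that case the added rules derive exactly the former protected facts. By Steps 2 and 4, such a candidate exists iff $\mathcal A$ accepts. ∎
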